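# Random Spectral Peeling: A Memoryless Iteration with the Worst-Case Lanczos Rate for Positive Semidefinite Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Split-Merge algorithm of Liu, Song and Xia computes the dominant eigenvector of a positive semidefinite matrix with a low-degree filter whose root is read off the current iterate. We ask whether such a memoryless iteration can attain the square-root dependence on the spectral gap enjoyed by the Lanczos method. We first prove that, in the worst case, no deterministic rule of bounded degree can do so if it is continuous in the direction of the error. We then show that one random factor suffices: shift by the smallest Ritz value times $\cos^2\varphi$, with $\varphi$ uniform. The resulting iteration uses no momentum, iteration counter, stored shifts or spectral parameters. Its single-vector form is monotone and converges globally, with high probability, at any exponent below the worst-case Lanczos exponent. The bound is non-asymptotic, and its start-up cost is logarithmic in the initial overlaps. From a Gaussian start, the block form reaches the gap-free Ritz value accuracy of block Krylov methods at some iterate among the first $O(\varepsilon^{-1/2}\log n)$, storing a single block. All results concern positive semidefinite matrices and exact arithmetic.

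## 1. Introduction

Principal component analysis, spectral clustering and low-rank approximation all require leading eigenvectors of a symmetric positive semidefinite (PSD) matrix $A$. Suppose that $\lambda_1=(1+\Delta)\lambda_2$ with $\Delta$ small. To reduce the error by a factor $\varepsilon$ in the worst case, the power method needs about $\Delta^{-1}\log(1/\varepsilon)$ matrix-vector products. The Lanczos method needs about $\frac12\Delta^{-1/2}\log(1/\varepsilon)$ [18].

Liu, Song and Xia [12] approach the problem through the Auchmuty difference
$$f(x)=\|x\|^2-(x^TAx)^{1/2}.$$
Their Split-Merge algorithm has the form $x_{k+1}\propto A(A-\tau_kI)x_k$, where $\tau_k$ is computed from $x_k$ alone. They prove global convergence and describe a *spectral peeling* mechanism, in which the moving root suppresses the sub-dominant eigenspaces. They give no complexity bound. This leaves open whether a root extracted from the current iterate can close the distance to Lanczos.

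**Power Method with Momentum.** Momentum gives the square-root rate when it is tuned to the unwanted spectrum [1, 8]. Dynamic variants estimate the parameter from earlier iterates [5]. The recent parameter-free gradient method of [13] has a global guarantee of unaccelerated order.

**Subspace Methods and Adaptive Shifts.** From a random start, Lanczos and block Krylov methods reach relative eigenvalue accuracy $\varepsilon$ in $O(\varepsilon^{-1/2}\log n)$ steps, with no gap assumption [11, 14]. They store or regenerate a growing basis. Using Ritz values to place a filter is classical. Rutishauser [17] combines them with Chebyshev polynomials of variable degree, and Leja shifts [6] take all previous shifts into account.

**Random Step-Sizes.** The closest earlier work concerns gradient descent on quadratics. Inverse step-sizes with the arcsine distribution give the Chebyshev rate asymptotically. See Pronzato and Zhigljavsky [15], Kalousek [10], and, for separable convex functions, Altschuler and Parrilo [3]. We take the arcsine law from these works, in which the spectral interval is known or is estimated along the run. Raydan and Svaiter [16] proposed randomly relaxing the exact line search; see also [7].

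Two difficulties separate those results from a complexity bound. The interval must now be recovered from the current iterate at every step. Moreover, $k$ random roots perturb the logarithm of the filter by order $\sqrt k$, which exceeds the gain $k\sqrt\Delta$ until $k$ is of order $1/\Delta$. We show that the feedback through the Ritz value absorbs these fluctuations. Our contributions are the following.

- *A Barrier for Deterministic Peeling.* Consider any deterministic memoryless iteration of degree $d$ that is continuous at the solution in the direction of the error. From suitable starts it needs $\log(1/\varepsilon)/(4d^2\Delta)$ steps, even if it knows the spectrum (Theorem 3.2). Split-Merge belongs to this class.

- *The Lanczos Exponent from a Random Root.* Let $\beta_k$ be the smaller Ritz value on $\operatorname{span}\{x_k,Ax_k\}$. The iteration $x_{k+1}=(A-\beta_k\cos^2\varphi_k\,I)x_k$ is monotone. For every $\eta\in(0,1)$, with high probability it reduces the error by $\varepsilon$ in $(1+\eta)\log(1/\varepsilon)/\operatorname{arcosh}(1+2\Delta)$ steps, plus $O_\eta(\Delta^{-1/2})$ times a logarithm of the initial overlaps (Theorem 5.6). No Krylov method has a smaller worst-case leading constant on PSD matrices.

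- *Several Eigenvectors and Gap-Free Accuracy.* From a Gaussian start, subspace iteration with the same shift and one extra vector has the same leading constant. It also has the gap-free complexity of block Krylov methods for Ritz values (Theorem 5.7). These bounds concern the first accurate iterate, and their constants do not depend on the block size.

- *Acceleration of Split-Merge Itself.* Randomizing only its scaling parameter $\rho_k$ gives Split-Merge the same bound per iteration, at its original cost of two products (Corollary 5.8).

Section 2 collects preliminaries, and Section 3 proves the barrier. Section 4 presents the algorithm, and Section 5 proves its global acceleration. Section 6 concludes.

**Notation.** We write $\|\cdot\|$ for the Euclidean and spectral norms, and $\mathsf T_d$ for the Chebyshev polynomial of degree $d$. The Ritz values of $A$ on an $r$-dimensional subspace $\mathcal V$ are $\lambda_1(\mathcal V)\ge\dots\ge\lambda_r(\mathcal V)$. The letters $c,C$ denote positive absolute constants that may change from line to line.

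## 2. Preliminaries

Throughout, $n\ge2$, and $A\in\mathbb R^{n\times n}$ has eigenvalues $\lambda_1\ge\dots\ge\lambda_n\ge0$ with orthonormal eigenvectors $q_i$. Let $\theta(x)$ be the angle between $x$ and the line through $q_1$. For $\Delta\in(0,1]$, put
$$g(\Delta)=\operatorname{arcosh}(1+2\Delta)=2\log\big(\sqrt{1+\Delta}+\sqrt\Delta\big)\in[\sqrt\Delta,\,2\sqrt\Delta].$$
If $\lambda_1\ge(1+\Delta)\lambda_2$, the Krylov space of degree $k$ contains a vector with $\tan\theta\le\tan\theta(x_0)/\cosh(kg(\Delta))$ [18]. We call $g(\Delta)$ the Lanczos exponent.

The Split-Merge update [12] can be written as
$$x_{k+1}=\frac{A(A-\tau_kI)x_k}{\mu_k(\rho_k\mu_k-\gamma_k)},\qquad \tau_k=\alpha_k+\gamma_k-\rho_k\mu_k. \tag{2.1}$$
Here $\mu_k=2(x_k^TAx_k)^{1/2}$, and $\alpha_k,\gamma_k$ are the Rayleigh quotients of the orthogonal vectors $y_k=A^{1/2}x_k$ and $(A-\alpha_kI)y_k$. The scaling parameter is
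$$\rho_k=\max\{1,\ \alpha_k/\mu_k,\ \gamma_k/(\mu_k(1-\epsilon_\sigma))\},$$
with a fixed safeguard $\epsilon_\sigma\in(0,1)$.

**Lemma 2.1 (Chebyshev Interpolation).** *Let $L_0,\dots,L_d$ be the Lagrange basis for the nodes $\cos(j\pi/d)$. Then, for $y>0$,*
$$\sum_j|L_j(1+y)|=\mathsf T_d(1+y)\le e^{d^2y}.$$

*Proof.* The sign of $L_j(1+y)$ is $(-1)^j$, which is the value of $\mathsf T_d$ at the $j$-th node. This gives the equality. If $\cosh u=1+y$, then $u^2\le2y$ and $\cosh(du)\le e^{d^2u^2/2}$. ∎

For $b\in[0,1)$ and $\varphi$ uniform on $(0,\pi/2)$, the variable
$$s=b+(1-b)\sin^2\varphi \tag{2.2}$$
has the arcsine density $1/(\pi\sqrt{(s-b)(1-s)})$ on $[b,1]$. Its logarithmic potential is classical [19]:
$$\mathbb E\log|s-t|=\begin{cases}2\log\frac{\sqrt{1-t}+\sqrt{b-t}}2,&t\le b,\\[2pt] \log\frac{1-b}4,&b\le t\le1.\end{cases} \tag{2.3}$$
For $t,y\in[0,1]$, define
$$D_b(t)=-\mathbb E\log|1-t/s|,\qquad U_b(y)=\mathbb E\log(1+y/s),\qquad h(t,b)=\frac{\min\{t,b\}}{\sqrt b},$$
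with $h(t,0)=0$. Note that $0\le h\le1$.

**Lemma 2.2 (Arcsine Estimates).**

*(i) $D_b$ is nondecreasing and $D_b(t)\ge h(t,b)$. If $\min\{t,b\}\le3/4$, then $D_b(t)\le4h(t,b)$.*

*(ii) For $y\in(0,1]$,*
$$\frac{y}{\sqrt{2(b+y)}}\le U_b(y)\le\min\Big\{2\sqrt y,\frac y{\sqrt b}\Big\},\qquad U_b(y)\ge g(y)-2\sqrt b.$$

*(iii) $\mathbb P(s\le y)\le\sqrt y$ for all $y\ge0$. If $b\le3/4$, every interval of length $y$ has probability at most $2\sqrt y$.*

*Proof.* Differentiating (2.3) gives
$$D_b(t)=\int_0^{\min\{t,b\}}\frac{dz}{\sqrt{(1-z)(b-z)}},$$
$$U_b(y)=\int_0^y\frac{dz}{\sqrt{(1+z)(b+z)}}=2\log\frac{\sqrt{1+y}+\sqrt{b+y}}{1+\sqrt b}.$$
Parts (i) and (ii) follow, using $\int_0^u(b-z)^{-1/2}dz\le2u/\sqrt b$ for $u\le b$.

For $0\le\varphi_1\le\varphi_2\le\pi/2$ we have
$$\sin^2\varphi_2-\sin^2\varphi_1\ge\sin^2(\varphi_2-\varphi_1)\ge\big(2(\varphi_2-\varphi_1)/\pi\big)^2.$$
Thus $\sin^2\varphi$ lies in a given interval of length $y$ with probability at most $\sqrt y$. Part (iii) follows from (2.2) and $s\ge\sin^2\varphi$. ∎

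We also use Ville's inequality [20]. A nonnegative supermartingale with deterministic $W_0>0$ satisfies $\mathbb P(\sup_kW_k\ge W_0/\delta)\le\delta$.

## 3. Deterministic Peeling as a Fixed-Point Problem

Let $\lambda_1$ be simple, and let $x_*$ be a nonzero multiple of $q_1$. For $x$ not parallel to $q_1$, the direction of the error is recorded by the probability vector
$$\nu_i(x)=\frac{(q_i^Tx)^2}{\sum_{j\ge2}(q_j^Tx)^2},\qquad i\ge2.$$
Let $\Sigma$ be the simplex of such vectors.

**Definition 3.1.** A *regular memoryless iteration of degree $d$* is a map $x\mapsto P_x(A)x$, defined for $x$ near $x_*$ and not parallel to $q_1$, with the following properties. Each $P_x$ is a real polynomial of degree at most $d$. There is a continuous family of polynomials $(P_\nu)_{\nu\in\Sigma}$ with $P_\nu(\lambda_1)=1$ such that $P_x\to P_\nu$ whenever $x\to x_*$ and $\nu(x)\to\nu$.

The rule may depend on $A$ in any way.

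**Theorem 3.2 (No Regular Memoryless Acceleration).** *Let $d\ge1$ and $\Delta\in(0,1]$. Let $A$ have order $d+2$, with eigenvalues $1+\Delta$ and $\frac34+\frac14\cos(j\pi/d)$, $0\le j\le d$. For every regular memoryless iteration of degree $d$, there are a unit vector $u\perp q_1$ and a number*
$$\chi\ge1/\mathsf T_d(1+4\Delta)\ge e^{-4d^2\Delta}$$
*such that, for every $k$, the iterates from $x_0=x_*+\xi u$ satisfy*
$$\lim_{\xi\to0}\frac{\tan\theta(x_k)}{\tan\theta(x_0)}=\chi^k.$$
*Hence a reduction by $\varepsilon$ from all these starts requires at least $\log(1/\varepsilon)/(4d^2\Delta)$ iterations.*

*Proof.* We use the standard existence argument for variational inequalities [9]. Put $\Psi(\nu)=(P_\nu(\lambda_i)^2)_{i\ge2}$. The map that sends $\nu$ to the Euclidean projection of $\nu+\Psi(\nu)$ onto $\Sigma$ is continuous. By Brouwer's theorem it has a fixed point $\nu$.

At this point, $\Psi(\nu)^T(\nu'-\nu)\le0$ for all $\nu'\in\Sigma$. Therefore
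$$|P_\nu(\lambda_i)|=\chi:=\max_{j\ge2}|P_\nu(\lambda_j)|\qquad\text{whenever }\nu_i>0.$$
Lemma 2.1, in the variable $4\lambda-3$, gives $1=P_\nu(\lambda_1)\le\chi\,\mathsf T_d(1+4\Delta)$.

Take $u=\sum_i\sqrt{\nu_i}\,q_i$. Suppose that $x_k\to x_*$ and $\nu(x_k)\to\nu$ as $\xi\to0$, which holds for $k=0$. The next step multiplies the first coordinate by a factor tending to $1$. It multiplies every other nonzero coordinate by a factor whose modulus tends to $\chi>0$. Thus both limits hold for $k+1$, and $\tan\theta(x_{k+1})/\tan\theta(x_k)\to\chi$. ∎

**Remark 3.3 (Split-Merge Is Regular).** Let $A$ be positive definite and $x_*=\sqrt{\lambda_1}q_1/2$. As $x\to x_*$, we have $\mu\to\lambda_1$ and $\lambda_1-\alpha=O(\tan^2\theta(x))$. If also $\nu(x)\to\nu$, then
$$\gamma\to\frac{\sum_{i\ge2}\lambda_i^2(\lambda_1-\lambda_i)^2\nu_i}{\sum_{i\ge2}\lambda_i(\lambda_1-\lambda_i)^2\nu_i}\le\lambda_2.$$
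This limit is continuous in $\nu$. So is the limit of the polynomial in (2.1), and its value at $\lambda_1$ is $1$. Gradient descent on $f$ with a constant step-size is regular as well.

Theorem 3.2 extends to adaptive rules a phenomenon known for steepest descent [2] and for stationary methods with fixed coefficients [4].

## 4. The Random Peeling Algorithm

The obstruction in Theorem 3.2 is an error direction that reproduces itself. This suggests the following question.

> *Can a random root remove the obstruction, while the current iterate remains the only source of spectral information?*

### 4.1. Subspace Form

**Algorithm 1 (Random Peeling).**

**Require:** a PSD matrix $A$ and a subspace $\mathcal V_0$ of dimension $r$.

For $k=0,1,2,\dots$:

1. Compute the smallest Ritz value $\beta_k=\lambda_r(\mathcal V_k)$.
2. Draw $\varphi_k$ uniformly from $(0,\pi/2)$, independently of the past.
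3. Set $\tau_k=\beta_k\cos^2\varphi_k$.
4. Set $\mathcal V_{k+1}=(A-\tau_kI)\mathcal V_k$.

One product of $A$ with an orthonormal basis serves both steps 1 and 4. The iteration is memoryless: $(\mathcal V_k)$ is a time-homogeneous Markov chain.

### 4.2. Vector Form

If $\mathcal V_0=\operatorname{span}\{x_0,Ax_0\}$, then $\mathcal V_k=\operatorname{span}\{x_k,Ax_k\}$, where
$$x_{k+1}=(A-\beta_k\cos^2\varphi_k\,I)x_k. \tag{4.1}$$
Given $x_k$ and $Ax_k$, the single new product $A^2x_k$ determines $\beta_k$, $x_{k+1}$ and $Ax_{k+1}$.

**Proposition 4.1 (Monotonicity).** *Suppose that $x\ne0$ is not an eigenvector and $0\le\tau\le\lambda_2(\operatorname{span}\{x,Ax\})$. Then $x'=(A-\tau I)x$ satisfies $\theta(x')\le\theta(x)$, and its Rayleigh quotient is at least that of $x$.*

*Proof.* Let $H$ be the compression of $A$ to $\mathcal V=\operatorname{span}\{x,Ax\}$. Then $x'=(H-\tau I)x$. In the eigenbasis of $H$, the two coordinates are multiplied by
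$$0\le\lambda_2(\mathcal V)-\tau\le\lambda_1(\mathcal V)-\tau.$$
Hence the Rayleigh quotient does not decrease, and $\|x'\|\le(\lambda_1-\tau)\|x\|$. Since $q_1^Tx'=(\lambda_1-\tau)q_1^Tx$, the angle does not increase. ∎

The minimum of $f$ on a ray is $-1/4$ times the Rayleigh quotient. With the minimizing scaling, (4.1) is therefore a descent method for the Auchmuty difference.

## 5. Global Acceleration of Random Peeling

Assume $\lambda_r>0$ and scale $A$ so that $\lambda_r=1$. For a vector $v$, write $v_i=q_i^Tv$. Put $t_i=1-\lambda_i$. Then $t_i\le0$ on the *head* $i\le r$, with $t_r=0$, and $t_i\in[0,1]$ on the *tail* $i>r$.

**Assumption 5.1** (with parameters $M\ge1$ and $\varepsilon>0$). The space $\mathcal V_0$ has a basis
$$z_j^{(0)}=q_j+\sum_{i>r}G_0(i,j)q_i,\qquad j\le r.$$
For every $T\in(0,1]$, the rows of $G_0$ with $t_i\le T$ form a matrix of norm at most $M(1+T/\varepsilon)$.

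Whenever this basis exists, one may take $M=\max\{1,\|G_0\|\}$. The assumption remains valid when $\varepsilon$ is decreased.

Set
$$b_k=1-\beta_k,\qquad s_k=1-\tau_k,\qquad p_k(t)=\prod_{l<k}(1-t/s_l).$$
Interlacing gives $\beta_k\le1$, so $s_k>0$. Consequently $y\mapsto p_k(-y)$ is nondecreasing and convex on $[0,\infty)$, with $p_k(0)=1$. The space $\mathcal V_k$ has a basis $z_j^{(k)}$ of the same form, with
$$G_k(i,j)=p_k(t_i)\,G_0(i,j)/p_k(t_j). \tag{5.1}$$
Every nonzero vector of $\mathcal V_k$ has a nonzero head, so $b_k<1$. Given the past, $s_k$ has the law (2.2) with $b=b_k$.

We measure the quality of $\mathcal V_k$ by
$$e_k=\max_{v\in\mathcal V_k,\ \|v\|=1}\ \sum_{i>r}t_iv_i^2.$$
Including the nonpositive head terms in this sum gives $b_k$, so $b_k\le e_k$.

The aim is to show that $e_k$ is small at most steps. The first lemma shows that a spectral band becomes negligible once it has received enough damping. The second shows that a band which is not negligible tends to grow, and so forces the algorithm to damp it.

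**Lemma 5.2 (Filter Envelope).** *Let $T\in(0,1]$, $y\in(0,T]$, $a\in(0,1/4]$ and $\delta\in(0,1)$. Each of the following holds with probability at least $1-\delta$, simultaneously for all $k\ge0$.*

*(i) For all $t\in[0,T]$,*
$$\log|p_k(t)|\le-\frac12\sum_{l<k}h(t,b_l)+Cak\sqrt T+\frac1a\log\frac2{a^2\delta}.$$

*(ii)*
$$\log p_k(-y)\ge\sum_{l<k}U_{b_l}(y)-Cak\sqrt T-\frac1a\log\frac1\delta.$$

*Proof.* Suppose that a random variable $X$ satisfies
$$\mathbb P(|X|>x)\le5\sqrt T\,(e^x-1)^{-1/2}\qquad(x>0). \tag{5.2}$$
Then $\mathbb E[X^2e^{|X|/4}]\le C\sqrt T$, and Taylor's formula gives
$$\mathbb Ee^{aX}\le\exp\big(a\,\mathbb EX+Ca^2\sqrt T\big). \tag{5.3}$$

For (ii), take $X=-\log(1+y/s)$. It satisfies (5.2) by Lemma 2.2(iii), and its mean is $-U_b(y)$. Apply (5.3) conditionally at each step, and then Ville's inequality.

For (i), divide $[0,T]$ into at most $2a^{-2}$ cells of length at most $w=a^2T$. Fix a cell with right endpoint $u$. For each $b$, we construct a variable $X$ with $X\ge\log|1-t/s|$ throughout the cell and
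$$\mathbb Ee^{aX}\le\exp\big(-a\,h(u,b)/2+Ca^2\sqrt T\big). \tag{5.4}$$

If $b>3/4$, then $|1-t/s|\le1-2t/3$ on $[0,1]$, and $h(u,b)/2\le2u/3$. The constant $X=w-h(u,b)/2$ has both properties.

If $b\le3/4$, take $X=\log((|s-u|+w)/s)$. By Lemma 2.2(iii),
$$\mathbb E\log\Big(1+\frac w{|s-u|}\Big)\le3\sqrt w\int_0^\infty\frac{dx}{\sqrt{e^x-1}}=3\pi a\sqrt T.$$
Hence $\mathbb EX\le-h(u,b)+3\pi a\sqrt T$ by Lemma 2.2(i).

The event $X>x$ implies $s<2T/(e^x-1)$. The event $X<-x$ implies $|s-u|<e^{-x}s$, which confines $s$ to an interval of length $u/\sinh x\le2T/(e^x-1)$. Thus (5.2) holds, and (5.4) follows from (5.3).

Now apply Ville's inequality in each cell, with failure probability $a^2\delta/2$. Since $h(t,b)\le h(u,b)$ on the cell, a union bound proves (i). ∎

For a fixed $T\in(0,1]$, define
$$S(v)=\sum_{T/2<t_i\le T}v_i^2,\qquad Z(v)=\sum_{t_i\le T}v_i^2,\qquad F(v)=\Big(\frac{S(v)}{Z(v)}\Big)^{1/16}.$$

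**Lemma 5.3 (Upward Drift of a Spectral Band).** *There is an absolute constant $\sigma\in(0,1/100]$ with the following property. Let $s$ have the law (2.2). Suppose that $S(v)>0$, that $\sum_it_iv_i^2\le b\|v\|^2$, and that $v_i=0$ whenever $t_i<-\sigma T$. Then the vector with entries $v_i'=(1-t_i/s)v_i$ satisfies*
$$\mathbb EF(v')\ge F(v)\Big(1+c\sqrt T\,\mathbf 1_{\{b\le2T\}}-C\,h(T,b)\Big).$$

*Proof.* Write $S,Z$ and $S',Z'$ for the values at $v$ and $v'$, and $h=h(T,b)$. If $\min\{T,b\}>3/4$, then $h>3/4$, and the claim is trivial for $c\le1$ and $C\ge3$. Otherwise, concavity of the logarithm and Lemma 2.2(i) give
$$\mathbb E\log(S'/S)\ge-2D_b(T)\ge-8h. \tag{5.5}$$
Put $Y=\log(S'/S)-\log(Z'/Z)$, so that $F(v')=F(v)e^{Y/16}$.

*Case (i): $b\le\sigma T$.* Give each $t_i\le T$ the weight $v_i^2/Z$. Discarding the largest values cannot raise a mean, so this distribution has mean at most $b$. It is supported in $[-\sigma T,T]$. Its first absolute moment is therefore at most $3\sigma T$, and its second moment is at most $w^2$, where $w=\sqrt{3\sigma}\,T$. The triangle inequality gives
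$$1-w/s\le\sqrt{Z'/Z}\le1+w/s. \tag{5.6}$$
By (5.5), (5.6) and Lemma 2.2(ii),
$$\mathbb EY\ge-\big(8\sqrt\sigma+4(3\sigma)^{1/4}\big)\sqrt T.$$

The density of $s$ is at least $1/(\pi\sqrt T)$ on $[3T/4,T]$. This interval thus has probability at least $\sqrt T/(4\pi)$. On it, $S'/S\le1/4$, while $Z'/Z\ge9/16$ by (5.6). Hence $Y\le\log(4/9)$ there.

The function $e^x-1-x$ is nonnegative, and it decreases for $x<0$. Therefore
$$\mathbb Ee^{Y/16}\ge1+\mathbb EY/16+c_1\sqrt T,$$
where $c_1>0$ does not depend on $\sigma$. Fix $\sigma$ so small that $\mathbb EY/16\ge-c_1\sqrt T/2$. This proves the claim in this case.

*Case (ii): $b>\sigma T$.* Here $Z'/Z\le(1+T/s)^2$, so
$$\mathbb E\log(Z'/Z)\le2T/\sqrt b\le2h/\sigma.$$
Together with (5.5), this gives $\mathbb Ee^{Y/16}\ge1-Ch$. If $b\le2T$, then $h\ge\sigma\sqrt{T/2}$, so enlarging $C$ supplies the term $c\sqrt T$. ∎

Combining the two lemmas shows that the algorithm finds the correct shift interval at most steps.

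**Theorem 5.4 (Self-Tuning of the Shift Interval).** *Let $\varepsilon,\kappa,\delta\in(0,1)$, and let Assumption 5.1 hold with parameters $M,\varepsilon$. With probability at least $1-\delta$, simultaneously for all $N$,*
$$\#\{k<N:\ e_k>\varepsilon\}\le\kappa N+\frac C{\kappa\sqrt\varepsilon}\log\frac{2M}{\kappa\delta}.$$

*Proof.* Consider the scales $T\in\{1,\frac12,\frac14,\dots\}$ with $T>\varepsilon/2$, and write $R=2T/\varepsilon>1$. Let $S_T$ denote $S$ at scale $T$.

*Step 1: assigning a scale.* Say that step $k$ has *type $T$* if $b_k\le2T$ and some unit vector $v\in\mathcal V_k$ has $S_T(v)\ge1/(2R^2)$. We claim that every step with $e_k>\varepsilon$ has a type.

Let $v$ attain $e_k$. Tail coordinates with $t_i\le e_k/2$ contribute at most $e_k/2$. Hence
$$\sum_{T>e_k/2}T\,S_T(v)>\frac\varepsilon2,\qquad\text{whereas}\qquad\sum_{T>\varepsilon/2}\frac T{2R^2}<\frac\varepsilon2.$$
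Some $T>e_k/2\ge b_k/2$ therefore has the required property.

*Step 2: envelopes.* Fix $T$. Put $\delta_T=\delta/(6R)$ and $a=\kappa_1R^{-1/4}$, where $\kappa_1\le1/4$ is chosen at the end. Define
$$\Lambda=C_1\Big(aN\sqrt T+\frac1a\log\frac{2MR}{a\delta}\Big),$$
with $C_1$ a sufficiently large absolute constant. By Lemma 5.2, outside an event of probability $2\delta_T$, the following hold for all $N$, all $k\le N$ and all $t\in[0,T]$:
$$2MR\,|p_k(t)|\le\exp\Big(\Lambda-\frac12\sum_{l<k}h(t,b_l)\Big), \tag{5.7}$$
$$\log p_k(-\sigma T)\ge\sum_{l<k}U_{b_l}(\sigma T)-\Lambda. \tag{5.8}$$
The factor $2MR$ bounds the norm of the rows of $G_0$ with $t_i\le T$.

*Step 3: occupation of the band.* Let
$$\mathcal W_k=\operatorname{span}\{z_j^{(k)}:\ j\le r,\ t_j\ge-\sigma T\},\qquad F_k=\max_{0\ne v\in\mathcal W_k}F(v)\in[0,1].$$
The step maps $\mathcal W_k$ onto $\mathcal W_{k+1}$. Put
$$\xi_k=c\sqrt T\,F_k\mathbf 1_{\{b_k\le2T\}},\qquad \zeta_k=CF_k\,h(T,b_k).$$
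Lemma 5.3, applied to a maximizer, gives $\mathbb E[F_{k+1}\mid\text{past}]\ge F_k+\xi_k-\zeta_k$. This inequality is trivial if $F_k=0$. Since $1\le2-F_k\le2$,
$$\mathbb E[2-F_{k+1}\mid\text{past}]\le(2-F_k)\,e^{-\xi_k/2+\zeta_k}.$$
By Ville's inequality, outside an event of probability $\delta_T$, for all $N$,
$$\sum_{k<N}\xi_k\le2\sum_{k<N}\zeta_k+2\log(2/\delta_T). \tag{5.9}$$

Let $H_k=\sum_{l<k}h(T,b_l)$. The quantity $Z(v)$ is at least the squared norm of the head of $v$. Also $h(t,b)\ge h(T,b)/2$ for $t>T/2$. Thus (5.1) and (5.7) give
$$F_k\le\min\big\{1,\ e^{(\Lambda-H_k/4)/8}\big\}.$$
The increments of $H_k$ are at most $1$, so comparison with an integral yields
$$\sum_{k<N}F_k\,h(T,b_k)\le4\Lambda+33.$$
Inserting this in (5.9), we obtain
$$\sum_{k<N}F_k\mathbf 1_{\{b_k\le2T\}}\le C\Lambda/\sqrt T. \tag{5.10}$$

*Step 4: removing the distant head.* By Lemma 2.2(ii), each step of type $T$ contributes at least $\sigma\sqrt{T/6}$ to the sum in (5.8). The other steps contribute nonnegative amounts. Apart from the first $C\Lambda/\sqrt T$ of them, all steps $k<N$ of type $T$ therefore satisfy
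$$p_k(-\sigma T)\ge4Re^\Lambda. \tag{5.11}$$

Take such a step and its unit vector $v=\sum_{j\le r}v_jz_j^{(k)}$. Let $\hat v\in\mathcal W_k$ retain only the terms with $t_j\ge-\sigma T$. By (5.1), (5.7) and (5.11), the tail coordinates of $v-\hat v$ with $t_i\le T$ have norm at most $1/(4R)$. The head of $\hat v$ is part of the head of $v$. Hence
$$\sqrt{S(\hat v)}\ge\Big(\frac1{\sqrt2}-\frac14\Big)\frac1R,\qquad\sqrt{Z(\hat v)}\le\frac54,$$
and so $F_k\ge(3R)^{-1/8}$. By (5.10), the number of steps $k<N$ of type $T$ is at most
$$\frac{CR^{1/8}\Lambda}{\sqrt T}\le CR^{-1/8}\Big(\kappa_1N+\frac1{\kappa_1\sqrt\varepsilon}\log\frac{2MR}{\kappa_1\delta}\Big).$$

*Step 5: summation.* The values of $R$ exceed $1$ and form a geometric sequence of ratio $2$. Hence $\sum_TR^{-1/8}(1+\log R)\le C$ and $\sum_T3\delta_T\le\delta$. Sum over $T$, and take $\kappa_1$ to be a small absolute multiple of $\kappa$. ∎

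The next proposition converts this count into growth at the Chebyshev rate.

**Proposition 5.5 (Chebyshev Growth).** *Let $\Delta\in(0,1]$ and $\eta,\delta\in(0,1)$, and let Assumption 5.1 hold with parameters $M,\Delta$. Put $L=\eta^{-2}\log(2M/(\eta\delta))$. With probability at least $1-\delta$, for every $N\ge CL/\sqrt\Delta$ there is a $k\le N$ with $e_k\le\Delta$ and*
$$\frac{\|z_r^{(k)}\|}{p_k(-\Delta)}\le\exp\big(CL-(1-\eta)g(\Delta)N\big).$$

*Proof.* Write $g=g(\Delta)$. Let $\kappa=c_0\eta$, with $c_0\le1/4$ chosen below, and let $\varepsilon_0=\kappa^2\Delta$. Call $k$ *good* if $e_k\le\varepsilon_0$. We use three events, each with failure probability $\delta/3$.

First, by Theorem 5.4, at most $\kappa N+K$ indices below $N$ are not good, where
$$K=C\kappa^{-2}\Delta^{-1/2}\log(6M/(\kappa\delta)).$$

Second, apply Lemma 5.2(ii) with $T=y=\Delta$ and $a=\kappa$. Good steps have $U_{b_l}(\Delta)\ge g-2\kappa\sqrt\Delta$, and all steps have $U_{b_l}(\Delta)\ge0$. Thus, for every $k$,
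$$\log p_k(-\Delta)\ge gk-C\kappa k\sqrt\Delta-CK\sqrt\Delta.$$

Third, apply Lemma 5.2(i) with $T=2\varepsilon_0$ and $a=1/4$. At a good step, the coordinates with $t_i>2\varepsilon_0$ carry at most half of $\|z_r^{(k)}\|^2$. By (5.1),
$$\|z_r^{(k)}\|^2\le2\Big(1+9M^2\max_{[0,2\varepsilon_0]}p_k^2\Big),$$
and so
$$\log\|z_r^{(k)}\|\le C\kappa k\sqrt\Delta+C\log(2M/\delta).$$

Since $g\ge\sqrt\Delta$, we can fix $c_0$ so that the two terms $C\kappa k\sqrt\Delta$ sum to at most $\eta gk/2$. Then $K\sqrt\Delta\le CL$. At every good step, the ratio in the statement is at most $\exp(CL-(1-\eta/2)gk)$.

If $N>2K$, there is a good index below $N$, and the last one satisfies $k\ge(1-\kappa)N-K-1$. As $\kappa\le\eta/2$, this index has the required properties. ∎

We can now prove the main results.

**Theorem 5.6 (Global Convergence with the Lanczos Exponent).** *Let $A$ be PSD with $\lambda_1\ge(1+\Delta)\lambda_2>0$, where $\Delta\in(0,1]$. Suppose that $q_1^Tx_0\ne0$ and $q_2^Tx_0\ne0$. Let $x_0^\perp$ be the component of $x_0$ orthogonal to $q_1$, and put*
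$$M=\tan\theta(x_0)+\|x_0^\perp\|/|q_2^Tx_0|.$$
*For any $\eta,\delta\in(0,1)$, with probability at least $1-\delta$, iteration (4.1) satisfies, for all $N\ge0$,*
$$\tan\theta(x_N)\le\tan\theta(x_0)\,\exp\Big(\frac C{\eta^2}\log\frac{2M}{\eta\delta}-(1-\eta)g(\Delta)N\Big). \tag{5.12}$$

*Proof.* Here $r=2$, and the basis of $\mathcal V_k$ is
$$z_1^{(k)}=\frac{(A-\lambda_2I)x_k}{(\lambda_1-\lambda_2)\,q_1^Tx_k},\qquad z_2^{(k)}=\frac{(\lambda_1I-A)x_k}{(\lambda_1-\lambda_2)\,q_2^Tx_k}.$$
With $\lambda_2=1$, this gives
$$|G_0(i,j)|\le(1+t_i/\Delta)\,|q_i^Tx_0|/|q_j^Tx_0|.$$
Thus Assumption 5.1 holds with parameters $M,\Delta$.

The formula for $z_2^{(k)}$ also gives $\|x_k^\perp\|\le|q_2^Tx_k|\,\|z_2^{(k)}\|$. Therefore
$$\tan\theta(x_k)\le\frac{|q_2^Tx_0|}{|q_1^Tx_0|}\cdot\frac{\|z_2^{(k)}\|}{p_k(t_1)}\le\tan\theta(x_0)\,\frac{\|z_2^{(k)}\|}{p_k(-\Delta)}.$$
For $N\ge CL/\sqrt\Delta$, use the index $k\le N$ from Proposition 5.5, and then Proposition 4.1. For smaller $N$, Proposition 4.1 alone gives (5.12) after enlarging $C$. ∎

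**Theorem 5.7 (Global Acceleration of Subspace Iteration).** *Let $A$ be PSD with $\lambda_r>0$, and let $\mathcal V_0$ be the range of an $n\times r$ standard Gaussian matrix. Let $\varepsilon,\eta,\delta\in(0,1)$ and $\Delta\in(0,1]$. Each of the following holds for Algorithm 1 with probability at least $1-\delta$.*

*(i) At some step*
$$k\le(1+\eta)\frac{\log(1/\varepsilon)}{g(\Delta)}+\frac C{\eta^2\sqrt\Delta}\log\frac n{\eta\delta},$$
*every unit vector of $\operatorname{span}\{q_j:\lambda_j\ge(1+\Delta)\lambda_r\}$ is within distance $\varepsilon$ of $\mathcal V_k$.*

*(ii) With no gap assumption, at some step $k\le C\varepsilon^{-1/2}\log(n/\delta)$,*
$$\lambda_j-\varepsilon\lambda_r\le\lambda_j(\mathcal V_k)\le\lambda_j\qquad\text{for all }j\le r.$$

*Proof.* Let $\omega_i$ be the rows of the Gaussian matrix in the eigenbasis. Then $G_0(i,j)=\omega_i^Tu/\omega_j^Tu$, where $u$ is a unit normal to the head rows other than $\omega_j$. Each entry of $G_0$ is thus a standard Cauchy variable.

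There are at most $n^2/4$ entries. With probability at least $1-\delta/2$, all their moduli lie in $[\delta/n^2,\,n^2/\delta]$. On this event, Assumption 5.1 holds with $M=n^3/\delta$, and
$$|G_0(i,j)|\le n^4\delta^{-2}|G_0(i,r)|.$$
By (5.1), every $w\in\mathbb R^r$ with $\|w\|\le1$ supported on $\{1,\dots,j\}$ satisfies
$$\|G_kw\|\le\Gamma_k/p_k(t_j),\qquad\Gamma_k:=n^5\delta^{-2}\|z_r^{(k)}\|\ge1. \tag{5.13}$$

For (i), apply Proposition 5.5 with $\eta/2$ and $\delta/2$. Within the stated number of steps, it provides a $k$ with $\Gamma_k/p_k(-\Delta)\le\varepsilon$. The distance from $\sum_iw_iq_i$ to $\sum_iw_iz_i^{(k)}\in\mathcal V_k$ is $\|G_kw\|$, so (5.13) proves (i).

For (ii), apply Proposition 5.5 with $\Delta=\varepsilon/2$, $\eta=1/2$ and $\delta/2$. Within the stated number of steps, it provides a $k$ with $e_k\le\Delta$ and $p_k(-\Delta)\ge2\Gamma_k$. Fix $j\le r$ and put $y=\lambda_j-1$. If $y<\Delta$, then
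$$\lambda_j(\mathcal V_k)\ge1-e_k\ge\lambda_j-2\Delta.$$
If $y\ge\Delta$, convexity gives
$$p_k(-y)\ge\frac y\Delta\big(p_k(-\Delta)-1\big)\ge\frac{y\,\Gamma_k}\Delta.$$
By (5.13), a unit vector $v\in\operatorname{span}\{z_1^{(k)},\dots,z_j^{(k)}\}$ has a tail of norm $\ell\le\Delta/y$. Hence
$$v^TAv\ge\lambda_j(1-\ell^2)+\ell^2-e_k=\lambda_j-y\ell^2-e_k\ge\lambda_j-2\Delta.$$
The Courant–Fischer theorem gives the lower bound, and interlacing gives the upper bound. ∎

For $m$ wanted eigenvectors, take $r=m+1$. Part (i) then uses the gap between $\lambda_m$ and $\lambda_{m+1}$. Part (ii) gives the per-vector error $\varepsilon\lambda_{m+1}$ obtained in [14] from the whole block Krylov space.

We finally return to the original algorithm.

**Corollary 5.8 (Accelerated Split-Merge).** *In (2.1), replace the rule for $\rho_k$ by*
$$\rho_k=\frac{\alpha_k+\gamma_k-\beta_k\cos^2\varphi_k}{\mu_k},$$
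*where*
$$\beta_k=\frac{\alpha_k+\gamma_k}2-\sqrt{\frac{(\alpha_k-\gamma_k)^2}4+\frac{x_k^TA^3x_k}{x_k^TAx_k}-\alpha_k^2}.$$
*Under the hypotheses of Theorem 5.6, the bound (5.12) holds for $\tan\theta(x_{N+1})$, with the same probability and with $M$ computed from $A^{1/2}x_0$.*

*Proof.* The number $\beta_k$ is the smaller Ritz value on $\operatorname{span}\{y_k,Ay_k\}$. We have $\tau_k=\beta_k\cos^2\varphi_k$ and $\rho_k\mu_k-\gamma_k=\alpha_k-\tau_k>0$. Up to scaling, $y_k$ therefore follows (4.1) with an additional power step in each iteration.

This multiplies $p_k(t)$ by $(1-t)^k$. Lemma 5.2(ii) remains true, and Lemma 5.2(i) holds with $h(t,b)$ replaced by $h(t,b)+t$. In Lemma 5.3, the power step multiplies $F$ by at least
$$\big((1-T)/(1+T)\big)^{1/8}\ge1-2T,$$
so that lemma holds with the same replacement. The remaining proofs apply unchanged, except that the increments of $H_k$ are now at most $2$. Thus (5.12) holds for $(y_k)$.

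Finally, $x_{N+1}\propto A^{1/2}(A-\tau_NI)y_N$, and multiplication by $A^{1/2}$ does not increase $\theta$. Hence $\theta(x_{N+1})\le\theta(y_N)$ and $\theta(y_0)\le\theta(x_0)$. ∎

**Remark 5.9 (Arbitrary Starts and the Separation).** Theorem 5.6 extends to every start with a nonzero dominant component. One restricts $A$ to the span of the nonzero projections of $x_0$ onto its eigenspaces. If no positive sub-dominant eigenvalue remains, at most one step is needed.

For the starts in Theorem 3.2, the resulting $M$ stays bounded as $\xi\to0$. On the same instances, as $\varepsilon\to0$, random peeling needs $(1+o(1))\log(1/\varepsilon)/g(\Delta)$ steps at most. The regular rule needs at least $\log(1/\varepsilon)/(4d^2\Delta)$.

**Remark 5.10 (Optimality of the Exponent).** The classical extremal example shows that $g(\Delta)$ cannot be improved. Let $\lambda_1=1+\Delta$, and place the other eigenvalues at the $N+1$ Chebyshev extreme points of $[0,1]$. Give $x_0$ the coordinate $1$ along $q_1$, and the squared coordinates $|L_j(1+2\Delta)|/\mathsf T_N(1+2\Delta)$ elsewhere.

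By Lemma 2.1 and the Cauchy–Schwarz inequality, every nonzero vector $P(A)x_0$ with $\deg P\le N$ has
$$\tan\theta\ge e^{-g(\Delta)N}\tan\theta(x_0).$$
The barycentric formula gives $M\le1+\sqrt{2N}$ in this example, so the prefactor in (5.12) does not affect the comparison.

## 6. Conclusion

On PSD matrices, spectral peeling can attain the worst-case Lanczos exponent without memory. Every regular deterministic rule of bounded degree has a slow error direction on a suitable matrix. Multiplying the smallest Ritz value by $\cos^2\varphi$ removes this obstruction, globally and for any number of eigenvectors.

The results have several limits. The sharp constant applies to the term $\log(1/\varepsilon)$, and the start-up constants are not optimized. The subspace form is not monotone, so its guarantees concern the first accurate iterate. The lower bound concerns worst-case starts and does not cover discontinuous rules. Lanczos can still be much faster on particular spectra. We report no numerical experiments.

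Natural next questions are a finite-precision analysis and a memoryless rule that also learns the lower end of the spectrum.
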